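# A Short Convergence Proof for the Semismooth Newton Method in Kernel-Based Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based optimal transport (OT) estimators are computed from a quadratic program with a semidefinite constraint. Lin, Cuturi and Jordan (2023) solve this program by a semismooth Newton (SSN) method safeguarded by extragradient (EG) steps. They show that the residual decays globally as $O(1/\sqrt{k})$, and quadratically near a regular solution. Their analysis imports two substantial theorems: the last-iterate rate of constrained EG, and the strong semismoothness of the projection onto the semidefinite cone. We prove both guarantees, under the same hypotheses, without citing either theorem. For the global rate, we show in three displayed lines that EG never increases the classical regularized gap function. For the local rate, we write each entry of the projection's linearization error as an entry of a scalar function of one fixed matrix, and factor that function.

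## 1 Introduction

Optimal transport compares probability distributions through the cost of moving one onto the other. Estimating this cost from samples is hard in high dimension, but smoothness helps. Vacher et al. (2021) use kernel sums of squares to build an estimator whose rate exponent, for smooth enough densities, does not deteriorate with the dimension.

**Computing the estimator.** Lin et al. (2023) express the estimator through a nonsmooth equation $R(w)=0$. Their algorithm computes a regularized Newton step, advances an independent EG sequence, and keeps the point with the smaller residual. Their main result has two parts: a global $O(1/\sqrt{k})$ rate and a local quadratic rate (Theorems 4.7 and 4.8 there).

**Where the difficulty lies.** The global part needs a rate for the *last* EG iterate. The residual is not monotone along constrained EG in general, so the classical best-iterate bound does not suffice. Lin et al. cite Cai et al. (2022), who introduce a tangent residual and certify its monotonicity by sum-of-squares programming. The local part needs a quadratic bound on the linearization error of the semidefinite projection near a possibly singular matrix. For this they cite Sun and Sun (2002), whose proof controls how eigenvectors move under perturbation.

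**Contributions.** We replace each imported theorem with a short direct argument.

- The regularized gap function decreases along EG (Lemma 4.4). The proof looks at one EG step and completes a square twice. It needs no tangent or normal cones and no polynomial certificate.
- The linearization error of the projection is at most $4\|Z-Z_\star\|^2/\delta$, where $\delta$ is the smallest modulus of a nonzero eigenvalue of $Z_\star$ (Lemma 4.2). The proof reduces to a scalar inequality. It needs no eigenvalue or eigenvector perturbation bounds. The estimate holds at any distance from $Z_\star$ and has no dimension factor.

The remaining steps are classical, and we include their proofs. We use only basic facts about projections and symmetric matrices, the KKT theorem, and the closed graph of Clarke's generalized Jacobian.

**Organization.** Section 2 compares our arguments with earlier ones, and Section 3 recalls the optimization problem. Section 4 states the lemmas, the algorithm and the two theorems. Section 5 concludes, and the appendices contain all proofs.

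## 2 Further Related Works

The EG method and Lemma 4.5 are due to Korpelevich (1976). Last-iterate rates for monotone Lipschitz operators were proved by Gorbunov et al. (2022) without constraints and by Cai et al. (2022) with constraints. Tran-Dinh (2023) and Shen and Kılınç-Karzan (2026) give further proofs and extensions. Up to scaling, the vector $p$ in Lemma 4.4 is the extragradient residual of the latter paper.

The closest argument to ours is that of Upadhyaya et al. (2025). They construct a Lyapunov function of three points, and prove its descent by combining inequalities from two consecutive EG steps. Our proof draws on the same projection, monotonicity and Lipschitz inequalities as theirs. The saving comes from the choice of potential, the regularized gap function of Auchmuty (1989) and Fukushima (1992). It depends on one point and is defined as a maximum, so the next EG step never has to be written down. We have not found it used for this purpose before.

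Strong semismoothness of the semidefinite projection was proved by Sun and Sun (2002), and extended to general matrix functions by Chen et al. (2003) and Ding et al. (2020). These proofs use the perturbation theory of eigenvectors or spectral projectors. Kang et al. (2026) refine the remainder estimate at nonsingular matrices. The derivative formula in our proof, and the use of divided differences for remainders of smooth matrix functions, go back to Daleckii and Krein (1965). The second divided differences of $\max\{t,0\}$ are unbounded near zero. We avoid them by noting that a constant can be added to a matrix function without changing its off-diagonal entries. The passage from a remainder bound to quadratic convergence follows Qi and Sun (1993).

## 3 Background: Kernel-Based OT

Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be bounded, open and convex, and let $m>2d+2$. Write $k_{\mathcal X}$, $k_{\mathcal Y}$ and $k_{\mathcal{XY}}$ for the reproducing kernels of the Sobolev spaces $H^{m+1}(\mathcal X)$, $H^{m+1}(\mathcal Y)$ and $H^m(\mathcal X\times\mathcal Y)$. Given filling points $(\tilde x_i,\tilde y_i)$ for $1\le i\le n$, define the positive semidefinite matrices
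$$Q_{ij}=k_{\mathcal X}(\tilde x_i,\tilde x_j)+k_{\mathcal Y}(\tilde y_i,\tilde y_j),\qquad K_{ij}=k_{\mathcal{XY}}((\tilde x_i,\tilde y_i),(\tilde x_j,\tilde y_j)).$$
Let $\Phi_1,\dots,\Phi_n\in\mathbb R^n$ be the columns of a Cholesky factor of $K$, so that $\Phi_i^\top\Phi_j=K_{ij}$. They define a pair of adjoint maps
$$\Phi(X)=(\Phi_i^\top X\Phi_i)_{i=1}^n,\qquad \Phi^\star(\gamma)=\sum_{i=1}^n\gamma_i\Phi_i\Phi_i^\top .$$
The estimator of Vacher et al. (2021) is an explicit affine function of a solution of
$$\min_{\gamma\in\mathbb R^n}\ \tfrac1{4\lambda_2}\gamma^\top Q\gamma-\tfrac1{2\lambda_2}\gamma^\top z\qquad\text{s.t.}\qquad \Phi^\star(\gamma)+\lambda_1I\succeq0. \tag{3.1}$$
Here $\lambda_1,\lambda_2>0$ are regularization parameters. The vector $z\in\mathbb R^n$ is computed from the samples, and its form plays no role below.

## 4 Method and Analysis

The model and the algorithm in this section are those of Lin et al. (2023). We write $\|\cdot\|$ for the Euclidean norm of vectors, matrices (the Frobenius norm) and pairs $w=(\gamma,X)\in\mathbb R^n\times\mathbb R^{n\times n}$.

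### 4.1 The nonsmooth equation model

Let $\Pi$ be the projection onto $\mathcal C=\mathbb R^n\times\mathcal S^n_+$, where $\mathcal S^n_+$ is the cone of symmetric positive semidefinite matrices. Define
$$F(w)=\Big(\tfrac1{2\lambda_2}(Q\gamma-z)-\Phi(X),\ \ \Phi^\star(\gamma)+\lambda_1I\Big),\qquad R(w)=w-\Pi(w-F(w)).$$
The affine map $F$ is monotone, since
$$\langle F(w)-F(w'),w-w'\rangle=\tfrac1{2\lambda_2}(\gamma-\gamma')^\top Q(\gamma-\gamma')\ge0.$$
Let $L$ be its Lipschitz constant. As $\Pi$ is nonexpansive, $R$ is $(2+L)$-Lipschitz.

Recall that a point $v'\in\mathcal C$ equals $\Pi(v-g)$ if and only if
$$\langle g,v'-u\rangle\le\langle v-v',v'-u\rangle\qquad\text{for all }u\in\mathcal C. \tag{4.1}$$
In particular, $R(w^\star)=0$ if and only if $w^\star\in\mathcal C$ and $\langle F(w^\star),u-w^\star\rangle\ge0$ for all $u\in\mathcal C$. These are the KKT conditions of Eq. (3.1).

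**Proposition 4.1.** *The map $R$ has a zero.*

### 4.2 Properties of the nonsmooth map $R$

The generalized Jacobian $\partial R(w)$ is the convex hull of all limits of derivatives $R'(w^j)$, where $w^j\to w$ through points of differentiability. Its elements have operator norm at most $2+L$, and the graph of $\partial R$ is closed (Clarke, 1990, Proposition 2.6.2).

For a symmetric matrix $Z$ and a scalar function $\varphi$, the matrix $\varphi(Z)$ is obtained by applying $\varphi$ to the eigenvalues of $Z$. With $t_+=\max\{t,0\}$, the projection of $Z$ onto $\mathcal S^n_+$ is $Z_+$.

**Lemma 4.2.** *Let $Z$ and $Z_\star$ be symmetric, and suppose that every nonzero eigenvalue of $Z_\star$ has modulus at least $\delta>0$. Suppose that the map $(\cdot)_+$ on symmetric matrices is differentiable at $Z$, and let $D$ be its derivative there in the direction $H=Z_\star-Z$. Then*
$$\|(Z_\star)_+-Z_+-D\|\le\tfrac4\delta\|H\|^2 .$$

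The matrix $Z_\star$ may be singular and may have repeated eigenvalues. The lemma yields the only consequence of strong semismoothness that Newton's method needs.

**Proposition 4.3.** *If $R(w^\star)=0$, there is a constant $c_\star$ such that*
$$\|R(w)-\mathcal J[w-w^\star]\|\le c_\star\|w-w^\star\|^2\qquad\text{for all }w\text{ and all }\mathcal J\in\partial R(w).$$

### 4.3 Extragradient updates

Fix a stepsize $\eta\in(0,1/L)$. This is the range required by the theorem of Cai et al. (2022) on which the original analysis rests. Put $f=\eta F$, which is monotone and nonexpansive. One EG step maps $v\in\mathcal C$ to $v^+$, where
$$\bar v=\Pi(v-f(v)),\qquad v^+=\Pi(v-f(\bar v)). \tag{4.2}$$
The regularized gap function is
$$G(v)=\max_{u\in\mathcal C}g_v(u),\qquad g_v(u)=2\langle f(v),v-u\rangle-\|v-u\|^2 .$$
Since $g_v(u)=\|f(v)\|^2-\|v-f(v)-u\|^2$, the maximum is attained at $\bar v$. The Pythagorean inequality for projections then gives
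$$g_v(u)+\|u-\bar v\|^2\le G(v)\qquad\text{for all }u\in\mathcal C. \tag{4.3}$$

**Lemma 4.4.** *Let $v\in\mathcal C$ and $p=v-v^++f(v^+)-f(\bar v)$. Then $G(v^+)\le\|p\|^2\le G(v)$.*

**Lemma 4.5** (Korpelevich). *If $v\in\mathcal C$ and $R(w^\star)=0$, then*
$$(1-\eta^2L^2)\|v-\bar v\|^2\le\|v-w^\star\|^2-\|v^+-w^\star\|^2 .$$

### 4.4 Algorithm

The algorithm measures pairs in the norm $|w|=\|\gamma\|+\|X\|$, which satisfies $\|w\|\le|w|\le\sqrt2\|w\|$. Its parameters are $\tau,\kappa,\beta_0\in(0,1)$, $\alpha_2\ge\alpha_1>0$, $\beta_1>0$, $\beta_2>1$ and $\underline\theta,\overline\theta>0$.

**Algorithm 1** (Lin et al., 2023). Start from $v_0=w_0\in\mathcal C$ and $\theta_0>0$. For $k=0,1,2,\dots$:

1. Compute $v_{k+1}=v_k^+$ by Eq. (4.2).
2. Put $r_k=R(w_k)$ and $\mu_k=\theta_k|r_k|$. Choose any $\mathcal J_k\in\partial R(w_k)$ and any $\Delta w_k$ with
$$|\mathcal J_k[\Delta w_k]+\mu_k\Delta w_k+r_k|\le\tau\min\{1,\kappa|r_k||\Delta w_k|\}.$$
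3. Put $\tilde w_{k+1}=w_k+\Delta w_k$ and $\rho_k=-\langle R(\tilde w_{k+1}),\Delta w_k\rangle$, and set
$$\theta_{k+1}=\begin{cases}\max\{\underline\theta,\beta_0\theta_k\}&\text{if }\rho_k\ge\alpha_2\|\Delta w_k\|_\circ^2,\\ \beta_1\theta_k&\text{if }\alpha_1\|\Delta w_k\|_\circ^2\le\rho_k<\alpha_2\|\Delta w_k\|_\circ^2,\\ \min\{\overline\theta,\beta_2\theta_k\}&\text{otherwise.}\end{cases}$$
Here $\|\cdot\|_\circ$ is $|\cdot|$ in the original method; the proofs also allow $\|\cdot\|$.
4. Take $w_{k+1}=\tilde w_{k+1}$ if $|R(\tilde w_{k+1})|\le|R(v_{k+1})|$, and $w_{k+1}=v_{k+1}$ if not.

In the Euclidean norm, Steps 2 and 4 imply
$$\|\mathcal J_k[\Delta w_k]+r_k\|\le2(1+\theta_k)\|r_k\|\|\Delta w_k\|, \tag{4.4}$$
$$\|R(w_{k+1})\|\le\sqrt2\min\{\|R(\tilde w_{k+1})\|,\|R(v_{k+1})\|\}. \tag{4.5}$$

### 4.5 Convergence Analysis

We can now state the two guarantees. Passing from $\|\cdot\|$ to $|\cdot|$ changes only their constants.

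**Theorem 4.6** (Global rate). *The iterates of Algorithm 1 satisfy $\|R(w_k)\|=O(1/\sqrt k)$. More precisely, for every zero $w^\star$ of $R$ and every $k\ge1$,*
$$\|R(w_k)\|\le\frac{3\sqrt2\,\|w_0-w^\star\|}{\min\{1,\eta\}\sqrt{(1-\eta^2L^2)\,k}} .$$

**Theorem 4.7** (Local rate). *Let $R(w^\star)=0$, and let every element of $\partial R(w^\star)$ be invertible. There are $\varepsilon,C>0$ such that, whenever $\|w_0-w^\star\|\le\varepsilon$, the iterates of Algorithm 1 converge to $w^\star$ and*
$$\|R(w_{k+1})\|\le C\|R(w_k)\|^2\qquad\text{for all }k\ge0 .$$

**Remark 4.8.** Theorem 4.7 does not assume strict complementarity, nor that the Newton point is always accepted. It also does not assume that $\theta_k$ is bounded. The original proof uses such a bound, but the middle branch of Step 3 has no cap when $\beta_1>1$. We show that this branch is never taken near $w^\star$.

## 5 Concluding Remarks

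The convergence theory of the safeguarded SSN method reduces to two elementary facts, Lemmas 4.2 and 4.4. Neither is specific to optimal transport. The first is a statement about arbitrary symmetric matrices, and the second holds for any monotone nonexpansive $f$ and any nonempty closed convex set. The same proofs therefore apply to any solvable monotone affine variational inequality over $\mathbb R^n\times\mathcal S^n_+$.

## A Proof of Proposition 4.1

We first check that Eq. (3.1) has a minimizer, which the original analysis takes as given. Repeated filling points enter the problem only through the sum of their coefficients, so for this step we may merge them. Evaluations at distinct points are linearly independent on a Sobolev space, and hence so are the $\Phi_i$.

Testing the constraint on vectors dual to the $\Phi_i$ gives a constant $B\ge0$ with $\gamma_i\ge-B$ for all $i$ and all feasible $\gamma$. The constant function $1$ lies in $H^{m+1}(\mathcal X)$, so the reproducing property and Cauchy–Schwarz give
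$$\sum_i|\gamma_i|\le2nB+\sum_i\gamma_i\le2nB+\|1\|_{H^{m+1}(\mathcal X)}\sqrt{\gamma^\top Q\gamma}.$$
The objective is therefore coercive on the closed feasible set, and a minimizer $\gamma^\star$ exists.

The point $\gamma=0$ is strictly feasible. The KKT theorem thus provides $X^\star\succeq0$ such that $F(\gamma^\star,X^\star)=(0,S)$ with $S\succeq0$ and $\langle S,X^\star\rangle=0$. For $w^\star=(\gamma^\star,X^\star)$, this gives $\langle F(w^\star),u-w^\star\rangle\ge0$ on $\mathcal C$. Hence $R(w^\star)=0$. ∎

## B Proof of Lemma 4.2

After an orthogonal change of basis, $Z=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. No $\sigma_i$ is zero, since otherwise $(Z+te_ie_i^\top)_+=Z_++t_+e_ie_i^\top$ would not be differentiable at $t=0$. Let $E=(Z_\star)_+-Z_+-D$. Fix $i,j$ and put $a=\sigma_i$ and $b=\sigma_j$.

**One entry of the error.** Differentiate the identity $2Z_+^2=Z_+Z+ZZ_+$ in the direction $H$. Since $2a_+-a=|a|$, the $(i,j)$ entry gives
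$$D_{ij}=\omega H_{ij},\qquad\text{where }\ \omega=\frac{a_++b_+}{|a|+|b|}\in[0,1].$$
We also have $(Z_+)_{ij}=\omega Z_{ij}$, because $Z$ is diagonal. Therefore
$$E_{ij}=\varphi(Z_\star)_{ij},\qquad\text{where }\ \varphi(t)=t_+-\omega t-c .$$
Here $c=0$ if $i=j$, while $c$ is arbitrary if $i\ne j$.

**A scalar inequality.** We choose $c$ so that
$$|\varphi(t)|\le\tfrac4\delta|t-a||t-b|\qquad\text{for every eigenvalue }t\text{ of }Z_\star. \tag{B.1}$$
Every such $t$, including $t=0$, satisfies $|t|\le t^2/\delta$.

- If $ab>0$, take $c=0$. Then $\varphi(t)=0$ unless $t$ has the sign opposite to $a$ and $b$. In that case $\varphi(t)=|t|$ and $t^2\le|t-a||t-b|$.
- If $ab<0$ and $|a-b|\le\delta/2$, take $c=0$. Then $|\varphi(t)|\le|t|$. Since $|a|,|b|\le\delta/2$, both $|t-a|$ and $|t-b|$ are at least $|t|/2$.
- If $ab<0$ and $|a-b|>\delta/2$, then $i\ne j$. By symmetry assume $a>0>b$, and take $c=a|b|/(a-b)$. Then
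$$\varphi(t)=\frac{|b|(t-a)}{a-b}\ \text{ for }t\ge0,\qquad\varphi(t)=-\frac{a(t-b)}{a-b}\ \text{ for }t\le0 .$$
In the first range $|b|\le|t-b|$, and in the second $a\le|t-a|$. So $|\varphi(t)|\le|t-a||t-b|/(a-b)$.

This proves Eq. (B.1) in all cases.

**Factoring.** By Eq. (B.1), on the spectrum of $Z_\star$ we can write $\varphi(t)=(t-a)\psi(t)(t-b)$ with $|\psi|\le4/\delta$. Since $(Z_\star-aI)e_i=He_i$ and $(Z_\star-bI)e_j=He_j$, we get
$$|E_{ij}|=|\langle He_i,\psi(Z_\star)He_j\rangle|\le\tfrac4\delta\|He_i\|\|He_j\| .$$
Squaring and summing over $i$ and $j$ gives $\|E\|\le\frac4\delta\|H\|^2$. ∎

## C Proof of Proposition 4.3

Let $Z(w)=\frac12(X+X^\top)-\Phi^\star(\gamma)-\lambda_1I$, the symmetric part of the matrix component of $w-F(w)$. This map is affine and $(1+L)$-Lipschitz, and $R(w)$ is an affine function of $w$ minus $(0,Z(w)_+)$. Choose $\delta$ as in Lemma 4.2 for $Z_\star=Z(w^\star)$; any $\delta>0$ will do if $Z_\star=0$.

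Suppose that $R$ is differentiable at $w$. Varying $X$ by symmetric matrices shows that $(\cdot)_+$ is differentiable at $Z(w)$. The affine part of $R$ has no linearization error, so Lemma 4.2 gives
$$\|R(w)-R'(w)[w-w^\star]\|\le\tfrac4\delta(1+L)^2\|w-w^\star\|^2 .$$
This inequality is preserved under the limits and convex combinations that define $\partial R$. The claim follows with $c_\star=4(1+L)^2/\delta$. ∎

## D Proof of Lemma 4.4

Apply Eq. (4.1) to $v^+=\Pi(v-f(\bar v))$. By the definition of $p$, it reads
$$\langle f(v^+),v^+-u\rangle\le\langle p,v^+-u\rangle\qquad\text{for all }u\in\mathcal C. \tag{D.1}$$
Hence
$$G(v^+)\le\max_{u\in\mathcal C}\big\{2\langle p,v^+-u\rangle-\|v^+-u\|^2\big\}\le\|p\|^2 .$$
Now put $h=v-v^+$. Eq. (D.1) with $u=v$, followed by monotonicity, gives $\langle p,h\rangle\le\langle f(v^+),h\rangle\le\langle f(v),h\rangle$. Also $\|p-h\|=\|f(v^+)-f(\bar v)\|\le\|v^+-\bar v\|$. By Eq. (4.3),
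$$\|p\|^2=2\langle p,h\rangle-\|h\|^2+\|p-h\|^2\le g_v(v^+)+\|v^+-\bar v\|^2\le G(v).\qquad∎$$

## E Proof of Lemma 4.5

Monotonicity gives $\langle f(\bar v),\bar v-w^\star\rangle\ge\langle f(w^\star),\bar v-w^\star\rangle\ge0$. Using in turn Eq. (4.1) for $v^+$, this inequality, and Eq. (4.1) for $\bar v$, we obtain
$$\langle v-v^+,v^+-w^\star\rangle\ge\langle f(\bar v),v^+-w^\star\rangle\ge\langle f(\bar v),v^+-\bar v\rangle\ge\langle v-\bar v+f(\bar v)-f(v),v^+-\bar v\rangle .$$
Consequently,
$$\begin{aligned}\|v-w^\star\|^2-\|v^+-w^\star\|^2&=\|v-v^+\|^2+2\langle v-v^+,v^+-w^\star\rangle\\&\ge\|v-\bar v\|^2+\|v^+-\bar v\|^2+2\langle f(\bar v)-f(v),v^+-\bar v\rangle\\&\ge\|v-\bar v\|^2-\|f(\bar v)-f(v)\|^2 .\end{aligned}$$
The claim follows because $f$ is $\eta L$-Lipschitz. ∎

## F Proof of Theorem 4.6

Let $w^\star$ be a zero of $R$, which exists by Proposition 4.1. Since $\Pi$ and $f$ are nonexpansive, every EG step satisfies $\|v^+-\bar v\|\le\|v-\bar v\|$. Hence
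$$\|p\|\le\|v-\bar v\|+2\|v^+-\bar v\|\le3\|v-\bar v\|.$$
Lemma 4.4 and the telescoping sum from Lemma 4.5 now give
$$k\,G(v_k)\le\sum_{j=0}^{k-1}G(v_{j+1})\le9\sum_{j=0}^{k-1}\|v_j-\bar v_j\|^2\le\frac{9\|w_0-w^\star\|^2}{1-\eta^2L^2}.$$

Put $r=R(v_k)$ and $s=\min\{1,\eta\}$. Eq. (4.1) for $v_k-r=\Pi(v_k-F(v_k))$, with $u=v_k$, gives $\langle F(v_k),r\rangle\ge\|r\|^2$. The point $v_k-sr$ lies in $\mathcal C$ by convexity, so
$$G(v_k)\ge g_{v_k}(v_k-sr)\ge(2\eta s-s^2)\|r\|^2\ge s^2\|r\|^2 .$$
Finally, $\|R(w_k)\|\le\sqrt2\|r\|$ by Eq. (4.5). Combining the three bounds proves the theorem. ∎

## G Proof of Theorem 4.7

**Constants.** For $w$ near $w^\star$, the elements of $\partial R(w)$ have uniformly bounded inverses. Otherwise, boundedness and the closed graph of $\partial R$ would produce a singular element of $\partial R(w^\star)$. Put $\Theta=\max\{\theta_0,\underline\theta,\overline\theta\}$. Choose $M\ge\max\{2+L,c_\star,2(1+\Theta)\}$ and $\varepsilon>0$ such that
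$$6M^4\varepsilon<\min\{1,\alpha_1\},\qquad\|\mathcal J^{-1}\|_{\rm op}\le M\ \text{ whenever }\|w-w^\star\|\le\varepsilon\text{ and }\mathcal J\in\partial R(w).$$
We prove by induction that $\|w_k-w^\star\|\le\varepsilon$ and $\theta_k\le\Theta$. Both hold for $k=0$. Assume that they hold for $k$, and write $e=\|w_k-w^\star\|$ and $\tilde e=\|\tilde w_{k+1}-w^\star\|$.

**The iterate stays close.** We have
$$\mathcal J_k[\tilde w_{k+1}-w^\star]=(\mathcal J_k[w_k-w^\star]-r_k)+(\mathcal J_k[\Delta w_k]+r_k).$$
Bound the first term by Proposition 4.3 and the second by Eq. (4.4). Since $\|r_k\|\le Me$ and $\|\Delta w_k\|\le e+\tilde e$, we get
$$\tilde e\le M^2e^2+M^3e(e+\tilde e)\le2M^3e^2+\tilde e/6 .$$
Therefore
$$\tilde e\le3M^3e^2\le e/2,\qquad\|R(\tilde w_{k+1})\|\le3M^4e^2. \tag{G.1}$$
By Lemma 4.5, also $\|v_{k+1}-w^\star\|\le\|v_0-w^\star\|\le\varepsilon$. So $\|w_{k+1}-w^\star\|\le\varepsilon$, whichever candidate Step 4 selects.

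**The parameter stays bounded.** Eq. (G.1) gives $\|\Delta w_k\|\ge e-\tilde e\ge e/2$, and hence
$$\rho_k\le3M^4e^2\|\Delta w_k\|\le6M^4\varepsilon\|\Delta w_k\|^2 .$$
The middle branch of Step 3 requires $\Delta w_k\ne0$ and $\rho_k\ge\alpha_1\|\Delta w_k\|^2$, so it is not taken. Each of the other two branches gives $\theta_{k+1}\le\Theta$. This completes the induction.

**The rate.** For every $k$, Proposition 4.3 gives
$$e\le M\|\mathcal J_k[w_k-w^\star]\|\le M\|r_k\|+M^2e^2\le M\|r_k\|+e/2,$$
so $e\le2M\|r_k\|$. By Theorem 4.6, it follows that $w_k\to w^\star$. By Eqs. (4.5) and (G.1),
$$\|R(w_{k+1})\|\le3\sqrt2\,M^4e^2\le12\sqrt2\,M^6\|R(w_k)\|^2.\qquad∎$$
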